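\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}


\begin{document}

\title{Boundary observation and failure of the Brunn--Minkowski inequality
for convex clamped plates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the Brunn--Minkowski inequality fails for the compliance under
uniform load, the fundamental tone and the buckling load of planar convex
clamped plates. For each of them, there is a smooth convex plate that becomes
strictly stiffer under Minkowski and Steiner symmetrization. For the first two,
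this happens in every dimension $d\geq 2$. We also construct arbitrarily many
noncongruent convex polygons with the same normals such that, under uniform
load, the squared bending moment has the same integral on corresponding sides.

\vspace{2mm}
\textbf{MSC 2020:} 49Q10; 52A40; 35J40; 74K20
\end{abstract}

\section{Introduction}

The Brunn--Minkowski inequality and Steiner symmetrization are among the oldest
tools of geometric optimization, see Schneider \cite{Schneider} and P\'olya and
Szeg\H{o} \cite{PS}. Both work well for second order state equations.
Symmetrization lowers the fundamental tone of a membrane and raises the
torsional rigidity. The Brunn--Minkowski inequalities for these two quantities
are due to Brascamp and Lieb \cite{BL} and to Borell \cite{Borell}, see also
\cite{Colesanti}. Such inequalities give uniqueness in an identification
problem: the square of the normal derivative of the state, viewed as a measure
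on the normal directions, determines a convex body up to natural invariances.
We quote Jerison \cite{Jerison1}, \cite{Jerison2} for this Minkowski type
problem, and Colesanti and Fimiani \cite{CF} for the case of torsion.

For a clamped plate with deflection $y$, the corresponding boundary observation
is the bending moment $\Delta y$. Murea and Tiba \cite{MT} use it as the
performance index in shape and topology optimization. Their experiments concern
$\frac12\int_{\partial\Omega}|\Delta y|^2d\sigma$ under a constant load. By
Hadamard's formula, $|\Delta y|^2d\sigma$ is the first variation of the
compliance. This suggests two related questions. Does this observation identify
a convex plate? Does the compliance have the concavity known for membranes?

Several isoperimetric theorems do extend to planar clamped plates, although
there is no maximum principle. At fixed area, the disk is extremal for the
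fundamental tone \cite{Nadirashvili}, \cite{AB}, for the compliance \cite{ABLL}
and, according to recent work, for the buckling load, see \cite{DSZ}.

In this work we answer both questions in the negative. For each of the three
functionals, we find a planar convex plate whose Minkowski average with its
mirror image is stiffer than the plate itself. Thus no Brunn--Minkowski
inequality holds, whatever the exponent, and Steiner symmetrization is not
monotone, even on convex sets. For uniformly loaded convex polygons, we
characterize the possible observations, integrated over each side, and we prove
that the number of polygons sharing one observation is unbounded. We know of no
earlier counterexamples of these kinds.

The starting point is the oscillation of biharmonic functions near a corner,
studied by Moffatt \cite{Moffatt}, Coffman \cite{Coffman}, and Kozlov,
Kondratiev and Maz'ya \cite{KKM}. In the second variation along Minkowski sums,
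the main term in favour of concavity carries the weight $|\Delta y|^2$. It is
therefore negligible for variations that are constant between zeros of the
bending moment. We compute the remaining terms in a right angle and find that
they have the opposite sign, for every corner singularity.

Section 2 contains the statements and the results that we quote. Section 3
studies the right angle. Sections 4 and 5 treat symmetrization and
identification, respectively.

\section{Preliminaries and problem formulation}

A \textit{plate} is a nonempty bounded open convex set $\Omega\subset\R^d$, and
$h_\Omega$ is its support function. Unless stated otherwise, $d=2$. Functions
in $H^2_0(\Omega)$ are extended by zero. The compliance, the fundamental tone
and the buckling load are
\begin{gather*}
C(\Omega)=\max_u\int_\Omega(2u-|\Delta u|^2)\,d\x,\\
\Lambda(\Omega)=\min_{u\neq0}\frac{\int_\Omega|\Delta u|^2d\x}{\int_\Omega u^2d\x},
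\qquad
B(\Omega)=\min_{u\neq0}\frac{\int_\Omega|\Delta u|^2d\x}{\int_\Omega|\nabla u|^2d\x},
\end{gather*}
with $u\in H^2_0(\Omega)$. An extremal function $y$ is called a \textit{state}.
It satisfies $\Delta^2y=1$, $\Delta^2y=\Lambda y$ or $\Delta^2y=-B\Delta y$,
respectively. In the first case it is unique and is denoted by $y_\Omega$. On
smooth parts of the boundary, with outer normal $\n$, we write
$$
\tau=\Delta y,\qquad b=\partial_\n\Delta y .
$$

Let $F$ be one of the functionals
\begin{equation}\label{F}
C^{1/(d+4)},\qquad \Lambda^{-1/4},\qquad B^{-1/2}.
\end{equation}
It is invariant under isometries, nondecreasing under inclusion and homogeneous
of degree one. Hence it is continuous for the Hausdorff distance. The
Brunn--Minkowski inequality would say that $F$ is concave with respect to
Minkowski addition.

\begin{theorem}\label{thm:BM}
Let $d=2$ and let $F$ be any functional in (\ref{F}), or let $d\geq3$ and let
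$F$ be one of the first two. There are a plate $\Omega$, with $C^\infty$
boundary of positive curvature, and a hyperplane, such that the mirror image
$\Omega^*$ and the Steiner symmetral $\Omega^s$ satisfy
$$
F(\Omega^s)\leq F\Big(\frac{\Omega+\Omega^*}{2}\Big)<F(\Omega)=F(\Omega^*).
$$
\end{theorem}

For a convex polygon $P$ with sides $\Gamma_i$ and outer normals $\n_i$, the
boundary observation is the measure
$$
\mu_P=\sum_i\mu_i(P)\,\delta_{\n_i},\qquad
\mu_i(P)=\int_{\Gamma_i}|\Delta y_P|^2d\sigma .
$$
Half of its total mass is the quadratic cost of \cite{MT}, for the unit load.

\begin{theorem}\label{thm:obs}
i) Let $\n_1,\dots,\n_k$, $k\geq3$, be distinct unit vectors in $\R^2$. A
measure $\sum\mu_i\delta_{\n_i}$ is the observation of a convex polygon with
these normals if and only if all $\mu_i>0$ and $\sum\mu_i\n_i=0$.

ii) For every $N$, there are $N$ pairwise noncongruent convex polygons with the
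same observation.
\end{theorem}

Part i) follows the variational method of Minkowski, as in \cite{Jerison2},
\cite{CF}. Part ii) contrasts with the uniqueness theorem in \cite{CF}.

If $\Omega'\subset\Omega$, then $y_{\Omega'}$ is the orthogonal projection of
$y_\Omega$ on $H^2_0(\Omega')$ for the product $\int\Delta u\Delta v$. With
$\|\cdot\|$ denoting $L^2$ norms, this gives
\begin{equation}\label{proj}
C(\Omega)-C(\Omega')=\|\Delta(y_\Omega-y_{\Omega'})\|^2
\leq\|\Delta(y_\Omega-u)\|^2,\quad\forall u\in H^2_0(\Omega').
\end{equation}
Since $y_\Omega$ cannot vanish on an open part of $\Omega$, the compliance is
strictly increasing on plates. Comparison with a slightly smaller homothetic
plate also shows that $\Omega\mapsto y_\Omega\in H^2(\R^2)$ is continuous.

We use the local estimates of \cite{ADN} near smooth clamped boundaries. We also
use that $y_P\in H^3(P)$ for convex polygons, see \cite{BR} and
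\cite{Grisvard}, Ch.~7. In polar coordinates, $w=O(r^p)$ always means
$|\nabla^jw|\leq M_jr^{p-j}$ for all $j\geq0$.

\begin{theorem}[Kondratiev \cite{Kondratiev}, see also \cite{BR}, \cite{KMR}]
\label{thm:K}
Near the vertex of a sector of opening $\omega<\pi$, let $w\in H^2$ be clamped
on both sides and let $\Delta^2w=O(r^{q-3})$, $q>0$. Then, for any $q'<q$, $w$
differs by $O(r^{q'+1})$ from a finite sum of clamped biharmonic functions
$r^{\nu+1}\sum_j(\log r)^j\Phi_{\nu,j}(\theta)$, where
$$
0<\re\nu<q,\qquad\nu\neq1,\qquad\sin\nu\omega+\epsilon\nu\sin\omega=0 .
$$
Here $\epsilon=1$ for the terms even about the bisector and $\epsilon=-1$ for
the odd ones. A simple root contributes a multiple of a single function
$r^{\nu+1}\Phi_\nu(\theta)$. For biharmonic $w$ in a fixed neighbourhood of the
vertex, the coefficients are linear in $w$ and bounded by its $H^2$ norm.
\end{theorem}

\section{The bending moment near a right angle}

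Let $I=(-\pi/4,\pi/4)$ and let $S$ be the sector $\theta\in I$. The exponents
solve
\begin{equation}\label{char}
\sin(\pi\nu/2)+\epsilon\nu=0,\qquad\re\nu>0,\quad\nu\neq1 .
\end{equation}
They are classical, and we record the facts that we need.

\begin{proposition}\label{prop:roots}
The roots of (\ref{char}) are nonreal and simple. A root $\nu=\alpha+i\beta$
with $\beta>0$ is determined by $\alpha$. Either $\alpha>9/2$, or
$5/2<\alpha<3$ and $\epsilon=1$. The second case occurs.
\end{proposition}

\begin{proof}
The only positive solution of $|\sin(\pi\nu/2)|=\nu$ is $1$. A multiple root
would satisfy $\nu^2=1-4/\pi^2$ and would be real. With $\gamma=\pi\beta/2$,
equation (\ref{char}) reads
\begin{equation}\label{reim}
\sin\frac{\pi\alpha}2=-\frac{\epsilon\alpha}{\cosh\gamma},\qquad
\cos\frac{\pi\alpha}2=-\frac{\epsilon\beta}{\sinh\gamma}.
\end{equation}
Hence $\alpha=\cosh\gamma\,(1-\beta^2/\sinh^2\gamma)^{1/2}$, a strictly
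increasing function of $\beta$ whose range contains $[1,\infty)$. The two
numbers in (\ref{reim}) have the same sign and the second has modulus less than
$2/\pi<1/\sqrt2$. So $\alpha\in(1/2,1)$ modulo $2$. We cannot have $\alpha<1$,
since $\tan(\pi\alpha/2)/\alpha=\tanh\gamma/\beta<\pi/2$. If $\alpha<3$, the
signs give $\epsilon=1$.

Along the curve $\alpha(\beta)$, the function
$\cos(\pi\alpha/2)+\beta/\sinh\gamma$ is negative at $\alpha=2$ and positive at
$\alpha=3$. A zero in between solves (\ref{reim}).
\end{proof}

We call \textit{mode} a function $Y=\re(c\,r^{\nu+1}\Phi_\nu(\theta))$ with
$c\neq0$. The dilation of ratio $\exp(-2\pi/\beta)$ multiplies it by a positive
constant.

Let $\hat g(\lambda)=\int_0^\infty r^{-\lambda-1}g(r)\,dr$ be the Mellin
transform. Consider a function $z$ of parity $\epsilon$ that vanishes on
$\partial S$. The transforms $Z,H,G$ of $z/r$, $r\Delta z$, $r^3\Delta^2z$
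satisfy, as functions of $\theta$,
\begin{equation}\label{ode}
Z''+(\lambda+1)^2Z=H,\qquad H''+(\lambda-1)^2H=G,\qquad Z(\pm\pi/4)=0.
\end{equation}
Moreover, $Z'(\pi/4)=\hat g$, where $g=\partial_\n z$ on the upper side. Put
$e=\cos$ if $\epsilon=1$, $e=\sin$ if $\epsilon=-1$, and
$e_\pm(\theta)=e((\lambda\pm1)\theta)$. Integration gives
\begin{equation}\label{green}
\int_IHe_+\,d\theta=2\hat g\,e_+(\pi/4),\qquad
\int_Ie_-e_+\,d\theta=\frac{\sin(\pi\lambda/2)+\epsilon\lambda}{2\epsilon\lambda}.
\end{equation}
If $G=0$ and $\lambda\neq1$, then $H$ is a multiple of $e_-$. As
$2e_-e_+=\epsilon\cos(\pi\lambda/2)$ at $\theta=\pi/4$, we get
\begin{equation}\label{symbol}
H(\pi/4)=s_\epsilon(\lambda)\hat g(\lambda),\qquad
s_\epsilon(\lambda)=\frac{2\lambda\cos(\pi\lambda/2)}{\sin(\pi\lambda/2)+\epsilon\lambda}.
\end{equation}

Our basic plate is the lens $L$, the image of $S$ by $\zeta\mapsto\zeta/(1+\zeta)$.
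It is bounded by two circular arcs meeting at right angles in $0$ and $1$, and
it is symmetric about the line $x_1=1/2$. For a state $y$ of $L$, the Kelvin
transformation gives
\begin{equation}\label{kelvin}
w(\zeta)=|1+\zeta|^2\,y\Big(\frac\zeta{1+\zeta}\Big),\qquad
\Delta^2w=|1+\zeta|^{-6}(\Delta^2y)\Big(\frac\zeta{1+\zeta}\Big).
\end{equation}
Results close to the next one are in \cite{Coffman}, \cite{KKM}. We prove the
precise form needed here.

\begin{proposition}\label{prop:lens}
For any state of $L$, in any of the three problems, there are a mode $Y$ and
$\eta>0$ such that $w=Y+O(r^{\alpha+1+\eta})$ near $0$. In the case of the
compliance, $\alpha<3$.
\end{proposition}

\begin{proof}
\textit{The compliance.} Here $\Delta^2w=|1+\zeta|^{-6}$, and
Theorem \ref{thm:K} applies with $q=3$. We must show that the sum in that
theorem is not zero. In any case $w=O(r^3)$ at $0$ and, by the symmetry of $L$,
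$w=O(r^{-1})$ at infinity. The function
$$
w_0=\frac{\re\zeta^2}{64\,|1+\zeta|^2}
$$
vanishes on $\partial S$. It solves the same equation as $w$, as one sees by
expanding $\zeta^2$ in powers of $1+\zeta$. Thus $z=w-w_0$ is even and
biharmonic, $O(r^2)$ at $0$ and $O(1)$ at infinity. Formula (\ref{symbol}) holds
for $|\re\lambda|<1$, with
$$
g(r)=\frac{r}{32(1+\sqrt2\,r+r^2)},\qquad
\hat g(\lambda)=\frac{\pi\sqrt2\,\sin(\pi\lambda/4)}{32\sin\pi\lambda}.
$$
If the sum were zero, the transform of $r\Delta w$ on the upper side would be
holomorphic for $-1<\re\lambda<3$. The transform of the rational function
$r\Delta w_0$ extends to this strip with real poles only. But $s_1\hat g$ has a
nonreal pole there, by Proposition \ref{prop:roots}. This is a contradiction.

\textit{The eigenvalues.} Now $\Delta^2w$ is a combination of $\Delta w$,
$\nabla w$ and $w$, with coefficients smooth near $0$. The Poincar\'e inequality
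and the local estimates give $w=O(r)$. If $w=O(r^{p+1})$, Theorem \ref{thm:K}
applies with $q=p+2$. Either a mode with $\alpha\leq p+1$ appears, and the one
with least $\alpha$ proves the claim, or $w=O(r^{p+2})$. It remains to exclude
that $w$ vanishes to infinite order.

Let $z$ be smooth, clamped on $\partial S$, of bounded support and vanishing to
infinite order at $0$. Put $Nz=|\Delta z|+|\nabla z|/r+|z|/r^2$. We claim that
\begin{equation}\label{carleman}
\|r^{-k}Nz\|\leq M\|r^{2-k}\Delta^2z\|,\qquad k=2,4,6,\dots,
\end{equation}
where $M$ denotes constants independent of $k$ and $z$. We may assume that $z$
has parity $\epsilon$. Take $\lambda=k+i\xi$ in (\ref{ode}). The Dirichlet
eigenvalues on $I$ are $4l^2$, $l\geq1$. Since $k\pm1$ is odd,
$$
|(\lambda\pm1)^2-4l^2|\geq\max(|\lambda\pm1|,2l).
$$
It follows that $|\lambda+1|\,\|Z\|+\|Z'\|\leq2\|H\|$, and that $H=H_0+ce_-$
with $|\lambda-1|\,\|H_0\|\leq\|G\|$. We also have
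$$
\|e_\pm\|^2\leq\frac\pi2\cosh\frac{\pi\xi}2,\qquad
\Big|\sin\frac{\pi\lambda}2+\epsilon\lambda\Big|^2
=k^2+\Big(\xi\pm\sinh\frac{\pi\xi}2\Big)^2\geq\frac1M\cosh^2\frac{\pi\xi}2 .
$$
So (\ref{green}), with $\hat g=0$, yields $\|ce_-\|\leq M|\lambda|\,\|H_0\|$.
Therefore $\|H\|\leq M\|G\|$, and Plancherel's theorem gives (\ref{carleman}).

Suppose that $w$ vanishes to infinite order. Take for $z$ the product of $w$ and
a cutoff equal to $1$ for $r\leq\delta$. If $\delta$ is small, the part
$r<\delta$ of the right side of (\ref{carleman}) is absorbed by the left side,
for all $k$. Then $\|(\delta/r)^kNw\|_{L^2(r<\delta)}$ stays bounded as
$k\to\infty$. Hence $w=0$ near $0$, and $y\equiv0$ by interior analyticity, which
is false.
\end{proof}

The following inequality is the central point of the paper.

\begin{proposition}\label{prop:neg}
Let $Y$ be any mode and put $\tau=\Delta Y$, $b=\partial_\n\Delta Y$ on
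$\partial S$. There are radii $0<r_0<r_1$, at which $\tau$ has simple zeros on
both sides, and $z\in H^2(S)$, with compact support in
$\overline S\setminus\{0\}$, such that
$$
z=0,\quad\partial_\n z=\tau\chi\ \hbox{ on }\partial S,\qquad
\int_S|\Delta z|^2d\x<\int_{\partial S}\tau b\chi\,d\sigma ,
$$
where $\chi$ is the characteristic function of $\{r_0<r<r_1\}$.
\end{proposition}

\begin{proof}
Write $m=\nu-1=a+i\beta$ and $t=\log r$. The harmonic function $\Delta Y$ is not
zero, since $Y$ is clamped. After a dilation and multiplication by a constant,
$\Delta Y=\im\big(r^me(m\theta)/e(m\pi/4)\big)$. On the upper side,
$$
\tau=r^a\sin\beta t,\qquad b=\im(mq\,r^{m-1}),\qquad q=\frac{e'(m\pi/4)}{e(m\pi/4)} .
$$
On the lower side, $\tau$ and $b$ are both multiplied by $\epsilon$. Thus
\begin{equation}\label{T}
\int_{\partial S\cap\{r<1\}}\tau b\,d\sigma
=\frac{\re(mq)}{2a}-\frac{\re q}2=\frac\beta{2a}\,\Theta,
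\end{equation}
where, by (\ref{reim}),
$$
\Theta=-\im q=\frac{\sinh\gamma}{\cosh\gamma+\epsilon\cos(\pi a/2)}
=\frac{\sinh\gamma\cosh\gamma}{\cosh^2\gamma-\alpha}
=\frac{\tanh\gamma}{1-\alpha^{-1}\sin^2(\pi\alpha/2)} .
$$

Given $g\in H^1(\R)$, as a function of $t$, solve (\ref{ode}) on the line
$\lambda=i\xi$ with $G=0$ and $Z'(\pi/4)=\hat g$. On this line $(\lambda+1)^2$
and $(\lambda-1)^2$ are conjugate. Integration by parts and (\ref{symbol}) then
give $\|H\|^2=2s_\epsilon(i\xi)|\hat g|^2$. We obtain a function $z$ of parity
$\epsilon$ with
\begin{equation}\label{energy}
\int_S|\Delta z|^2d\x=\frac1\pi\int_\R s_\epsilon(i\xi)|\hat g(i\xi)|^2d\xi,\qquad
s_\epsilon(i\xi)=\frac{2\xi\cosh(\pi\xi/2)}{\sinh(\pi\xi/2)+\epsilon\xi}.
\end{equation}
Since $|(1+i\xi)^2-4l^2|\geq\xi^2+l^2$, we have $z/r\in H^2(\R\times I)$ in the
variables $(t,\theta)$. Next,
$$
s_\epsilon(i\xi)\leq2\sqrt{\xi^2+k_\epsilon},\qquad k_1=4/\pi^2,\quad k_{-1}=4 .
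$$
For $\epsilon=1$, this follows from $\coth^2u\leq1+u^{-2}$. For $\epsilon=-1$ and
$\xi>0$, put $X=\sinh(\pi\xi/2)-\xi$. The bound is equivalent to
$\xi^2(1+\xi^2)\leq2X(2X-\xi^3)$, which holds because $2X\geq\xi+\xi^3$.

We choose $g=\tau$ for $t<0$ and $g=0$ for $t>0$. In the variable $t$,
$\|g'\|^2=|m|^2\|g\|^2=\beta^2/(4a)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{E}
\int_S|\Delta z|^2d\x\leq4\|g\|\big(\|g'\|^2+k_\epsilon\|g\|^2\big)^{1/2}
=\frac\beta{2a}\,\Xi,\qquad
\Xi=\frac{2\beta}{|m|}\Big(1+\frac{k_\epsilon}{|m|^2}\Big)^{1/2}.
\end{equation}
We now check that $\Xi<\Theta$. Notice that
$\sinh\gamma\leq|\sin(\pi\nu/2)|=|\nu|$ and that $\sinh\gamma/\beta$ increases
with $\beta$.

\textit{Case $\alpha>9/2$.} We have $\Theta>1$, as
$\cosh^2\gamma-\sinh\gamma\cosh\gamma<1<\alpha$. If $\beta\geq\alpha/3$, then
$\beta>3/2$ and $3.4<\sinh\gamma/\beta\leq\sqrt{10}$, which is false. Hence
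$\beta/a<3/7$ and $|m|>7/2$. This gives
$\Xi<\frac6{\sqrt{58}}\cdot\frac{\sqrt{65}}7<1$.

\textit{Case $5/2<\alpha<3$, $\epsilon=1$.} From $\cosh\gamma\geq\alpha>5/2$ we
get $\beta>0.99$, $\tanh\gamma>0.916$ and
$|\cos(\pi\alpha/2)|=\beta/\sinh\gamma<0.44$. So $\alpha>2.7$ and
$\sin^2(\pi\alpha/2)>0.8$. From $\sinh^2\gamma-\beta^2\leq\alpha^2<9$ we get
$\beta<1.21$. Thus $2\beta/|m|<1.16$, $|m|^2>3.87$, and
$$
\Xi<1.16\,(1+0.41/3.87)^{1/2}<1.23<\frac{0.916}{1-0.8/3}<\Theta .
$$

So (\ref{energy}) is strictly less than (\ref{T}). Take $r_1=1$,
$r_0=\exp(-j\pi/\beta)$, and replace $g$ by zero for $r<r_0$. For large $j$ the
change is small in $H^1(\R)$, and the strict inequality persists. Finally we cut
off $z$ for large $|t|$. This keeps the boundary data and changes the energy as
little as we wish.
\end{proof}

\section{Second variations and symmetrization}

Let $\Omega$ be a plate with a state $y$, in one of the three problems. Let
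$\Gamma\subset\partial\Omega$ be a finite union of open circular arcs, with
curvature $\kappa>0$. A pair $(\varphi,z)$ is \textit{admissible} if
$\varphi\in C_c^\infty(\Gamma)$, $z\in C_c^\infty(\Omega\cup\Gamma)$, and $z=0$,
$\partial_\n z=\tau\varphi$ on $\Gamma$. We put
$$
D(\varphi,z)=\int_\Omega|\Delta z|^2d\x-\int_\Gamma\tau b\varphi^2d\sigma
+\int_\Gamma\frac{\tau^2(\varphi')^2}{2\kappa}\,d\sigma ,
$$
where $\varphi'$ is the derivative in arc length. We may regard $\varphi$ as a
function of the normal, extended by zero. For small $|t|$, $h_\Omega+t\varphi$
is the support function of a plate $\Omega_t$, and
$\Omega=(\Omega_t+\Omega_{-t})/2$.

\begin{proposition}\label{prop:second}
Let $(\varphi,z)$ be admissible, $\int_\Gamma\tau^2\varphi\,d\sigma=0$ and
$D(\varphi,z)<0$. Then $F(\Omega_t)>F(\Omega)$ for all small $t\neq0$.
\end{proposition}

\begin{proof}
In this proof, $O(t^j)$ denotes a uniform bound as $t\to0$. The boundary point
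with normal $\n$ moves by $t\varphi$ along $\n$ and by $t\varphi'/\kappa$ along
the tangent. Hence the modified part of the boundary is a normal graph over
$\Gamma$, of height
\begin{equation}\label{psi}
\psi=t\varphi-t^2\frac{(\varphi')^2}{2\kappa}+O(t^3).
\end{equation}
Let $E_t(u)=\int_{\Omega_t}(|\Delta u|^2-\ell(u))\,d\x$, where $\ell(u)$ is $2u$,
$\Lambda(\Omega)u^2$ or $B(\Omega)|\nabla u|^2$. It is enough to find
$u_t\in H^2_0(\Omega_t)$ with $E_t(u_t)<E_0(y)$.

Extend $y$ and $z$ smoothly across $\Gamma$. The equation for $y$ holds to
infinite order on $\Gamma$. The Cauchy data of $y-tz$ on $\partial\Omega_t$ are
$O(t^2)$, with their tangential derivatives, and vanish away from the support of
$\varphi$. So there is $u_t=y-tz+t^2v_t\in H^2_0(\Omega_t)$, with $v_t$ bounded
in $C^2$ and supported near the support of $\varphi$.

We expand $E_t$ around $y$. In the linear term we use Green's formula and the
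fact that $u_t-y$ has the Cauchy data of $-y$. In the quadratic term we drop the
nonpositive contribution of $\ell$. This gives
$$
E_t(u_t)\leq E_t(y)
+2\int_{\partial\Omega_t}(y\,\partial_\n\Delta y-\Delta y\,\partial_\n y)\,d\sigma
+t^2\int_\Omega|\Delta z|^2d\x+O(t^3).
$$
The boundary integral is over the modified part only. For buckling there is also
a multiple of $\int y\,\partial_\n y\,d\sigma$, which is $O(t^3)$.

Up to $O(t^3)$, on the graph we have $y=\tau\psi^2/2$, and the flux
$\partial_\n y\,d\sigma$ per unit length of $\Gamma$ is
$\tau\psi+(b+\kappa\tau)\psi^2/2$. Also $\Delta y=\tau+b\psi+O(t^2)$. Thus the
boundary term equals
$$
-\int_\Gamma\big[2\tau^2\psi+(2\tau b+\kappa\tau^2)\psi^2\big]d\sigma+O(t^3).
$$
Integration over the layer between the two boundaries gives
$$
E_t(y)-E_0(y)=\int_\Gamma\big[\tau^2\psi+(\tau b+\kappa\tau^2/2)\psi^2\big]d\sigma+O(t^3).
$$
We add these, drop $-\kappa\tau^2\psi^2/2$ and use (\ref{psi}). The result is
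$E_t(u_t)\leq E_0(y)+t^2D(\varphi,z)+O(t^3)$.
\end{proof}

\begin{proposition}\label{prop:transfer}
For every mode $Y$ there are a set
$A=\overline S\cap\{R^{-1}\leq r\leq R\}$ and $\eta>0$ with the following
property. Let $y$ be a state of $\Omega$, let $\rho,k>0$, and let $\Psi$ be a
smooth embedding of $A$. Assume that $\rho\Psi$ maps $A\cap S$ into $\Omega$ and
$A\cap\partial S$ onto two circular arcs of $\partial\Omega$, and that
$$
\|\Psi-\mathrm{id}\|_{C^3(A)}+\|k\,y(\rho\Psi)-Y\|_{C^3(A)}<\eta .
$$
Then there is an admissible pair supported in $\rho\Psi(A)$ with
$D(\varphi,z)<0$.
\end{proposition}

\begin{proof}
Take $z$ from Proposition \ref{prop:neg} and choose $R$ with
$\operatorname{supp}z\subset\{R^{-1}<r<R\}$. The sign of $D$ is not affected by
rescaling, and we shall not use the equation for $y$. So we assume $\rho=k=1$.

As $\eta\to0$, the functions $\tau$ and $b$ of $y$, pulled back by $\Psi$, tend
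to those of $Y$ in $C^1$ and $C^0$, respectively. In particular, the four simple
zeros persist. Let $\chi_1$ be the characteristic function of the two arcs
between them. Then $\tau\chi_1-\partial_\n(z\circ\Psi^{-1})$ tends to zero in
$H^1$ of the arcs. By the trace theorem in $S$, a correction of $z\circ\Psi^{-1}$
that is small in $H^2$ gives a function $z_1$ with $z_1=0$ and
$\partial_\n z_1=\tau\chi_1$ on the arcs. We keep its support away from the ends
of $\Psi(A)$. For $\eta$ small,
$$
\int_\Omega|\Delta z_1|^2d\x<\int_{\partial\Omega}\tau b\chi_1\,d\sigma .
$$

From now on $\Omega$, and hence $\kappa$, is fixed. Let $\varphi$ be obtained by
smoothing each jump of $\chi_1$ on an arc of length $\delta$. On these arcs
$|\tau|\leq M\delta$ and $|\varphi'|\leq M/\delta$. Therefore, as $\delta\to0$,
$$
\int\frac{\tau^2(\varphi')^2}{2\kappa}\,d\sigma\to0,\qquad
\tau\varphi\to\tau\chi_1\ \hbox{ in }H^1 .
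$$
A second small correction gives a function with the smooth data $0$,
$\tau\varphi$ and with $D<0$. By density it may be taken smooth, with the same
data.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BM}]
Let $d=2$ and let $*$ be the reflection about $x_1=1/2$. Choose a state of $L$
with $y^*=\pm y$. By Proposition \ref{prop:lens} and (\ref{kelvin}),
Proposition \ref{prop:transfer} applies for large $j$ with
$$
\rho=\exp(-2\pi j/\beta),\qquad k=\rho^{-\alpha-1},\qquad
\Psi(\zeta)=\frac\zeta{1+\rho\zeta}.
$$
We get a pair $(\varphi,z)$ supported near $0$, with $D<0$. The pair
$(\varphi-\varphi^*,z\mp z^*)$ is admissible, its value of $D$ is
$2D(\varphi,z)$, and $\int\tau^2(\varphi-\varphi^*)\,d\sigma=0$. The
corresponding plates satisfy $L_t^*=L_{-t}$. By Proposition \ref{prop:second},
$\Omega=L_t$ satisfies
\begin{equation}\label{strict}
F\big((\Omega+\Omega^*)/2\big)<F(\Omega)
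\end{equation}
for small $t\neq0$.

For $d\geq3$ and any planar plate $K$, we have, as $l\to\infty$,
$$
l^{2-d}\,C(K\times(0,l)^{d-2})\to C(K),\qquad
\Lambda(K\times(0,l)^{d-2})\to\Lambda(K).
$$
One bound follows from $\int|\Delta u|^2=\int|\nabla^2u|^2$, by keeping only the
planar derivatives. The other follows from the test functions
$y(\x')\phi(\x''/l)$, where $\phi\in C_c^\infty((0,1)^{d-2})$ is close to $1$ in
$L^2$. So (\ref{strict}) holds for a long cylinder over $L_t$.

By continuity, (\ref{strict}) persists when $\Omega$ is replaced by a nearby
smooth plate of positive curvature. Finally,
$\Omega^s\subset(\Omega+\Omega^*)/2$, because each chord of $\Omega^s$ normal to
the hyperplane is the average of a chord of $\Omega$ and its mirror image.
\end{proof}

\section{Polygons with the same boundary observation}

This section concerns the compliance only. The polygons with a given set of
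normals $\mathcal N=\{\n_1,\dots,\n_k\}$ are described by the numbers
$h_i=h_P(\n_i)$, which range over an open convex cone in $\R^k$.

\begin{proposition}\label{prop:mu}
We have $\partial C/\partial h_i=\mu_i(P)>0$ and $\sum\mu_i(P)\n_i=0$. If polygons
$P_j$, with arbitrary normals, converge to a polygon $P$, then
$\mu_{P_j}\to\mu_P$ weakly.
\end{proposition}

\begin{proof}
Let $V$ be a smooth vector field and $y=y_P$. A change of variables in the
definition of $C$ shows that the derivative of $C((\mathrm{id}+tV)P)$ at $t=0$ is
the left side of
\begin{equation}\label{rellich}
\int_P\big[(2y-|\Delta y|^2)\operatorname{div}V
+2\Delta y\,(2\nabla V:\nabla^2y+\Delta V\cdot\nabla y)\big]d\x
=\int_{\partial P}\tau^2\,V\cdot\n\,d\sigma .
\end{equation}
To verify the equality, put $v=V\cdot\nabla y\in H^2(P)\cap H^1_0(P)$. The left
side is the integral of $2\Delta y\Delta v-2v-\operatorname{div}(|\Delta y|^2V)$.
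Green's formula applies because $\Delta y\in H^1(P)$, and
$\partial_\n v=\tau V\cdot\n$. This proves (\ref{rellich}).

Constant fields give $\sum\mu_i\n_i=0$. Choose smooth fields $V_i$, constant near
each vertex, with $V_i\cdot\n_l=\delta_{il}$ on $\Gamma_l$. For small $t_i$, the
map
\begin{equation}\label{chart}
\mathrm{id}+\textstyle\sum t_iV_i
\end{equation}
sends $P$ onto the polygon with parameters $h_i+t_i$. Hence
$\partial C/\partial h_i=\mu_i$.

At a vertex of angle $\omega$, let $d_1,d_2$ be the distances to the lines of the
two sides. The polynomial
$$
y_0=d_1^2d_2^2/(8+16\cos^2\omega)
$$
is clamped and $\Delta^2y_0=1$. On both sides, $\Delta y_0$ is a nonzero multiple
of $r^2$. Apply Theorem \ref{thm:K} to $y-y_0$, with $q=4$. Since
$|\sin3\omega|<3\sin\omega$, the exponent $\nu=3$ does not occur. So the term in
$r^2$ is not cancelled and $\mu_i>0$.

For the last statement, put the origin inside $P$ and take $V=\phi(\x)\x$ in
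(\ref{rellich}). Since $y_{P_j}\to y_P$ in $H^2$, the positive measures
$\tau^2(\x\cdot\n)\,d\sigma$ of $P_j$ converge weakly to that of $P$, which has no
atoms. For continuous $f$, the functions $f(\n)/(\x\cdot\n)$ on $\partial P_j$ are
uniformly bounded. By convexity, they converge uniformly outside any
neighbourhood of the vertices of $P$. Thus $\int f\,d\mu_{P_j}\to\int f\,d\mu_P$.
\end{proof}

Let $\mathcal M(\mathcal N)$ be the set of probability measures with support
$\mathcal N$ and barycentre $0$. We write $\bar\mu_P$ for $\mu_P$ divided by its
mass. For $\mu\in\mathcal M(\mathcal N)$, the functional
$$
J_\mu(\Omega)=C(\Omega)^{-1/6}\int h_\Omega\,d\mu
$$
is invariant under translations and dilations. We consider it on the set
$\mathcal K$ of plates with perimeter $1$ and Steiner point $0$. These conditions
are linear in $h_\Omega$. The polygons in $\mathcal K$ with normals $\mathcal N$
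form a set $\mathcal P(\mathcal N)$. Both $\mathcal P(\mathcal N)$ and
$\mathcal M(\mathcal N)$ are open convex sets in affine spaces of dimension $k-3$.

\begin{proposition}\label{prop:min}
$J_\mu$ attains its minimum on $\mathcal K$. Every local minimizer is a polygon
$P\in\mathcal P(\mathcal N)$ with $\bar\mu_P=\mu$.
\end{proposition}

\begin{proof}
The set $\mathcal N$ lies in no closed half circle. So $\int h_K\,d\mu>0$ for every
compact convex set $K$ other than a point. If plates in $\mathcal K$ tend to a
segment, then $C\to0$ and $J_\mu\to\infty$. Blaschke's selection theorem gives a
minimizer.

Let $\Omega$ be a local minimizer and
$P=\bigcap_i\{\x\cdot\n_i<h_\Omega(\n_i)\}$. If $P\neq\Omega$, the plates
$(1-t)\Omega+tP$, $t>0$, have the same $\int h\,d\mu$ and larger compliance. Hence
$\Omega=P$.

Suppose that the $i$-th line touches $P$ only at a vertex. Moving it inwards by
$t$ lowers $\int h\,d\mu$ by at least $\mu_it$. In (\ref{proj}), take for $u$ the
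state $y_P$ cut off in a disk $U$ around the vertex, of radius comparable to $t$.
By the Poincar\'e inequality, $C$ decreases by at most
$M\int_U|\nabla^2y_P|^2d\x$. This is $o(t)$, since $\nabla^2y_P\in L^4$, and we
contradict minimality. Thus $P\in\mathcal P(\mathcal N)$. The equations
$\partial J_\mu/\partial h_i=0$ say that $\mu_P$ is proportional to $\mu$.
\end{proof}

Since $\mu_{tP}=t^5\mu_P$, these two propositions prove Theorem \ref{thm:obs} i).

\medskip
Suppose that a plate $\Omega$ coincides, near a vertex, with a translate of $S$.
We denote by $c(\Omega)$ the list of the coefficients with $\re\nu<3$ in the
expansion of the biharmonic function $y_\Omega-y_0$ there. If $c(\Omega)\neq0$, the
leading term of $y_\Omega$ is a mode. By Theorem \ref{thm:K}, $c$ is continuous on
plates that coincide with $S$ in a fixed neighbourhood of the vertex.

On polygons with fixed normals, $c$ is real analytic. Indeed, the state pulled
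back by (\ref{chart}) solves a coercive problem in $H^2_0(P)$ that depends
analytically on the $t_i$, and (\ref{chart}) is a translation near the vertex.

We call $\mathcal N$ \textit{good} if some polygon with these normals has such a
vertex and $c\neq0$. By analyticity, $c\neq0$ on a dense subset of
$\mathcal P(\mathcal N)$ in this case.

\begin{proposition}\label{prop:good}
Good sets exist. Moreover, let $P$ be a polygon with $c(P)\neq0$. Arbitrarily close
to $P$, there are polygons $P^+$ and $P^-$ such that
$$
C\big((P^++P^-)/2\big)<\min\big(C(P^+),C(P^-)\big)
$$
and the common set of normals of $(1-s)P^-+sP^+$, $0<s<1$, is good.
\end{proposition}

\begin{proof}
Let $Y$ be the mode of $y_L$, so that $\alpha<3$. Put $\mathbf e=(1,0)$,
$\delta=\exp(-2\pi j/\beta)$ and $L'=L\cap(S+\delta^2\mathbf e)$. The arcs of $L$
leave $\partial S$ quadratically. Hence $L'$ and $L$ coincide for
$|\x|\geq M\delta$, with $M$ fixed, while $\delta^{-1}L'$ coincides with
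$S+\delta\mathbf e$ in a fixed disk around $0$. Let $0\leq\phi\leq1$ be a cutoff
equal to $1$ for $|\x|\leq M$. For large $j$,
$$
u(\x)=y_L\big(\x-\delta^2\phi(\x/\delta)\mathbf e\big)\in H^2_0(L').
$$
Write $v^\delta(\x)=\delta^{-\alpha-1}v(\delta\x)$. By Proposition \ref{prop:lens}
and dominated convergence, $y_L^\delta$ tends in $H^2_{loc}(\R^2)$ to $Y$ extended
by zero. Therefore $u^\delta-y_L^\delta\to0$ in $H^2(\R^2)$. By (\ref{proj}),
$\|\nabla^2(y_{L'}^\delta-y_L^\delta)\|\to0$. All these functions vanish for
$x_1<0$, so $y_{L'}^\delta\to Y$ in $H^2_{loc}$. The rescaled polynomial $y_0$ tends
to zero, as $\alpha<3$. The continuity of the coefficients gives $c(L')\neq0$ for
large $j$. A polygon that shares a fixed neighbourhood of this vertex and is close
enough to $L'$ has a good set of normals.

Now let $c(P)\neq0$, with the vertex at $0$, and let $Y$ be the leading mode of
$y_P$. Take $A,\eta$ from Proposition \ref{prop:transfer}. Choose two small scales
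$\rho_1,\rho_2$ such that the sets $\rho_iA$ are disjoint and
$\rho_i^{-\alpha-1}y_P(\rho_i\,\cdot)$ is within $\eta/2$ of $Y$ in $C^3(A)$. Fix
$\delta>0$ such that $r>2\delta$ on both sets.

Continue the segments $r\leq\delta$ of $\partial S$ by tangent circular arcs of
radius $j$, bending inwards until they meet. Let $K_j$ be the intersection of $P$
with the convex region so obtained. Then $K_j\to P$ and $y_{K_j}\to y_P$ in $H^2$.
By the local estimates, the convergence is in $C^3$ on $\rho_iA$ once the arcs are
straightened. So, for large $j$, Proposition \ref{prop:transfer} gives two
admissible pairs for $K_j$ with disjoint supports and $D<0$. Every nontrivial linear
combination has $D<0$, and one of them has $\int\tau^2\varphi\,d\sigma=0$.

Proposition \ref{prop:second} yields two plates near $K_j$, with average $K_j$ and
with larger compliance. Both coincide with $S$ for $r<\delta$. We approximate them
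by polygons $P^\pm$ that coincide with $S$ for $r<\delta/2$. The strict inequality
persists. The polygons $(1-s)P^-+sP^+$ also coincide with $S$ for $r<\delta/2$ and
are close to $P$, so they have $c\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:obs} ii)]
A good set has two consecutive normals at angle $\pi/2$. There are at most four
such pairs, so at most eight orthogonal maps preserve the set. It is therefore
enough to prove that the number of solutions $P\in\mathcal P(\mathcal N)$ of
$\bar\mu_P=\mu$ is unbounded as $\mu$ ranges over
$$
\mathcal M=\bigcup_{\mathcal N\ \mathrm{good}}\mathcal M(\mathcal N).
$$
Dilations then make the observations equal. We give $\mathcal M$ the weak
topology, for which $J_\mu(\Omega)$ is jointly continuous.

Assume that this number is bounded. By Proposition \ref{prop:min}, so is the number
of local minimizers of $J_\mu$, and all of them are strict. Choose
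$\mu^0\in\mathcal M$ with the largest number $n\geq1$ of local minimizers. Surround
them by disjoint compact balls $U_1,\dots,U_n$ of $\mathcal K$, on whose boundaries
$J_{\mu^0}$ is larger than at the centres.

For $\mu$ in an open neighbourhood $W\subset\mathcal M$ of $\mu^0$, all minimizers
of $J_\mu$ over each $U_i$ are interior. As $n$ is maximal, $J_\mu$ has exactly one
minimizer $T(\mu)$ over $U_1$. Uniqueness and compactness make $T$ continuous on
$W$. Since $\bar\mu_{T(\mu)}=\mu$, it is injective. By invariance of domain,
\begin{equation}\label{open}
T(W\cap\mathcal M(\mathcal N))\hbox{ is open in }\mathcal P(\mathcal N),
\hbox{ for every good }\mathcal N .
\end{equation}
In particular, the range of $T$ contains a polygon $P$ with $c(P)\neq0$.

We claim that the range of $T$ contains every polygon $Q\in\mathcal K$ that is
close enough to $P$ and has a good set of normals $\mathcal N$. Put
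$$
Q_s=(1-s)\,T(\bar\mu_Q)+sQ\in\mathcal P(\mathcal N),\qquad0\leq s\leq1 .
$$
As $Q\to P$, Proposition \ref{prop:mu} gives $T(\bar\mu_Q)\to P$, hence $Q_s\to P$
uniformly in $s$. So $\bar\mu_{Q_s}\in W$ for all $s$, if $Q$ is close to $P$. The
set of those $s$ for which $Q_s$ is in the range of $T$ contains $0$ and is open,
by (\ref{open}). It is also closed, being defined by $T(\bar\mu_{Q_s})=Q_s$. Thus it
contains $1$, and the claim follows.

Take $P^\pm$ from Proposition \ref{prop:good}, close to $P$, and put
$P^s=(1-s)P^-+sP^+$. By the claim, each $P^s$ with $0<s<1$ is, after normalization,
a local minimizer of some $J_\mu$. Since $\int h_{P^s}\,d\mu$ is affine in $s$, the
continuous function $s\mapsto C(P^s)^{1/6}$ has a local supporting line from above
at every point of $(0,1)$. It is therefore concave. This contradicts
Proposition \ref{prop:good}.
\end{proof}

\begin{remark}
The polygons in Theorem \ref{thm:obs} ii) cannot be distinguished by any cost of
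the form $\int_{\partial P}f(\n)|\Delta y_P|^2d\sigma$. We make no claim about
identification from the pointwise, signed values of $\Delta y$. In
Theorem \ref{thm:BM}, the plate depends on the functional, and the buckling load in
dimension $d\geq3$ is not covered.
\end{remark}

\end{document}
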